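# An $\Omega(m^{3/2-\varepsilon})$ Lower Bound for Strongly Polynomial Min-Cost Flow with Sorted Parallel Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network in which each of $m$ edges stands for a bundle of at most $K$ parallel edges, stored in an array in order of cost, together with prefix sums. Equivalently, each edge has a convex cost with at most $K$ linear pieces. If the data are polynomially bounded integers, a randomized algorithm finds a minimum-cost circulation in time $m^{1+o(1)}$, reading only polylogarithmically many entries per bundle.

We show that no strongly polynomial algorithm can match this. For every $\varepsilon>0$ and $K\ge128$, any randomized algorithm that finds a minimum-cost circulation for arbitrary rational data reads $\Omega(m^{1-\varepsilon}\min(K,\sqrt m))$ entries on some input. The bound uses no complexity assumption and does not restrict the operations of the algorithm.

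For $K=\sqrt m$ the bound is $\Omega(m^{3/2-\varepsilon})$. The exponent $3/2$ is best possible for the number of entries read: with unlimited computation, $O(m^{3/2}\log K)$ entries always suffice.

## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. Each edge $e$ has a convex piecewise linear *cost function* $c_e$, with breakpoints $a_0<\dots<a_{K_e}$ and slopes $d_1<\dots<d_{K_e}$, where $K_e\le K$. Such an edge is equivalent to $K_e$ parallel edges with costs $d_1,\dots,d_{K_e}$. A circulation $x$ is *feasible* if $a_0\le x(e)\le a_{K_e}$ on every edge. It is *optimal* if it minimizes $\sum_e c_e(x(e))$ among the feasible circulations.

The graph and the numbers $K_e$ are given. A *probe* names an edge $e$ and an index $i$, and returns $a_{i-1}$, $a_i$, $d_i$ and $c_e(a_i)$. Every probe takes at least one step, so a lower bound on probes is also a lower bound on time.

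The question we study comes from the ordinary problem, with $K=1$. The scaling algorithm of Edmonds and Karp [EK] solves $O(m\log M)$ shortest path problems when the capacities are integers bounded by $M$. The first strongly polynomial algorithms [T], [F] removed the dependence on $M$ at the price of a polynomial factor. Galil and Tardos [GT] charged the work of each iteration to the progress it makes, and obtained $O(n^2\log n)$ shortest path problems. On dense graphs this equals the Edmonds–Karp count for polynomially bounded capacities. Orlin [O] obtained the corresponding count, $O(m\log n)$, at every density. For these algorithms, then, strong polynomiality is free.

Small integer data can now be handled in almost linear time [CKL], and one may hope that strong polynomiality can again be made free. We prove that for sorted parallel edges it cannot. Our results are as follows.

1. For every $\varepsilon>0$ and $K\ge128$, a randomized algorithm that finds an optimal circulation with probability at least $2/3$ needs $\Omega(m^{1-\varepsilon}\min(K,\sqrt m))$ expected probes on some instance with rational data (Theorem 5.3). Thus for $K\le\sqrt m$, reading the whole input is optimal up to a factor $m^\varepsilon$.
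2. For $K\ge2$ and arbitrary real data, a deterministic algorithm needs only $O(m^{3/2}\log K)$ probes (Theorem 5.5). We do not bound its other work.
3. For polynomially bounded integer breakpoints and slopes, randomized time $m^{1+o(1)}$ suffices (Theorem 6.1). This is a routine consequence of [CKL], included to complete the separation.

The lower bound is smaller than the input size $mK$, so it says nothing about the case $K=1$. The hard graphs are sparse.

Convex cost flows have weakly polynomial algorithms [HS], and strongly polynomial ones for piecewise linear [PS] and certain other costs [V]. The closest lower bounds that we know concern resource allocation, which is the case of two vertices. There, selection from $m$ sorted arrays of length $K$ takes $\Theta(m\log K)$ steps [FJ], and no strongly polynomial algorithm exists for general convex functions [H]. We know of no earlier lower bound for our problem that exceeds $m\log K$ in order.

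Our construction starts from a search puzzle on a $k\times k$ table. Solving it requires reading $\Omega(k^2)$ cells, but its solution can be verified from $O(k)$ cells. We build a network with about $k^2$ edges whose optimality conditions carry out this verification. All but about $k$ of its edges remain in a default state that is known in advance. These edges can be used again, at a smaller scale of capacities and costs, for an independent puzzle. In this way about $k^2$ edges hold $k$ puzzles, and $\Omega(k^3)$ probes are needed.

Several ingredients are borrowed. The puzzle is a version of the pointer function of Göös, Pitassi and Watson [GPW], with pointers arranged in a tree as in Ambainis et al. [ABB]. Simulating circuits by flows goes back to [GSS], although our simulation must also leave the unused gates reusable. The four-edge sections in Step 4 have the shape of Zadeh's networks [Z]. The upper bound combines Minty's monotonicity [M], tentative binary searches [KS] and multiplicative weights [LW] with Lemma 5.4.

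Section 2 collects standard facts. Section 3 describes the networks, Section 4 determines their optimal circulations, and Section 5 proves both bounds on probes. The Appendix treats small integer data.

## 2. Preliminaries

A *potential* is a function $p:V\to\mathbb R$. Its *tension* is $y(uv)=p(u)-p(v)$. The *staircase* of an edge $e$ is the set of pairs $(t,s)$ such that $s$ is a subgradient of $c_e$ at $t$. It consists of the horizontal segments $[a_{i-1},a_i]\times\{d_i\}$, the vertical segments joining them, and a vertical ray at each end.

A *solution* is a pair $(x,y)$, where $x$ is a circulation and $y$ is a tension, such that $(x(e),y(e))$ lies on the staircase of $e$ for every $e$. We use complementary slackness in the following form [M], [R].

**Lemma 2.1.** Every feasible instance has a solution. If $(x,y)$ is a solution, then a circulation $x'$ is optimal if and only if $(x',y)$ is a solution.

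**Lemma 2.2.** If $x$ is a circulation and $y$ is a tension, then $\sum_e x(e)y(e)=0$.

Proof: The coefficient of $p(v)$ in the sum is the net flow out of $v$. ∎

**Lemma 2.3** [MU]**.** If $X$ is a sum of independent $0$–$1$ variables and $s\ge6\,\mathbb E X$, then $\Pr(X\ge s)\le2^{-s}$.

A *chain* is a finite set of points in the plane that can be ordered so that both coordinates strictly increase. We write $[S]$ for the number that is $1$ if the statement $S$ holds and $0$ otherwise.

## 3. The construction

Fix an integer $h\ge1$. Let $b$ be a large integer and put $k=b^h$. Constants in the $O$-notation may depend on $h$.

### Step 0 (the puzzle)

Fix a rooted tree with $k$ vertices, height at most $h$, and at most $b$ children per vertex. Take a table whose rows and columns are numbered $0,\dots,k-1$. A random *puzzle* is formed as follows.

— Identify the rows with the vertices of the tree by a uniformly random bijection.

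— For each row $r$, choose a column $z_r$ uniformly and independently.

— In cell $(r,z_r)$ write the *pointer* $(r',z_{r'})$ for each child $r'$ of $r$. Also write a *mark* there, unless $r$ is the root. Leave all other cells blank.

The task is to name the root row by reading cells.

### Step 1 (a circuit that follows the pointers)

A *circuit* is an acyclic directed multigraph of *nodes* and *wires*. Each wire $uv$ has a function $f_{uv}:\{0,\dots,7\}\to\{0,\dots,7\}$ with $f_{uv}(0)=0$. There is an input node $g_r$ for each row $r$, with value $\nu(g_r)=2[r\text{ is the root}]$. Every other node has value

$$\nu(v)=\sum_{\text{wires }uv}f_{uv}(\nu(u)).$$

A wire is *busy* if one of its ends has a nonzero value.

A *register* is a set of $O(b)$ nodes, called *lines*, that stores one or two numbers from $\{0,\dots,k-1\}$ in base $b$. It has a *flag* line, and one line for each possible value of each digit. It *holds* given numbers if the flag and the lines of their digits have value $1$ and the other lines have value $0$. It is *empty* if all lines have value $0$, and *wild* if all have value $2$. Registers are copied and added by wires with the identity function.

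An *adder* sums at most $kb$ nodes, of which at most one is nonzero, along a $b$-ary tree of identity wires.

A *selector* is a complete $b$-ary tree of height $h$ with a register at every vertex. Its leaves are numbered $0,\dots,k-1$ from left to right, and we identify a vertex $J$ with the interval of leaves below it. The register at the top is a copy of a given register.

Let $J$ be an inner vertex at depth $i$. When its register holds numbers, let $\delta$ be the $(i+1)$-st most significant digit of the first one. For each child index $c\in\{0,\dots,b-1\}$ and each line $\ell$ of $J$, there is a *switch* node, belonging to $J$, with value

$$\nu(\ell)+3[\delta=c]+6[\delta<c].$$

The last two terms come from at most $b$ wires that leave the lines of this digit and respond only to the value $1$. Hence these terms vanish if the register is empty or wild. A *descending* wire goes from the switch to line $\ell$ of child $c$. Its function maps $4$ to $1$, maps $2$ to $2$, and maps all other values to $0$.

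The circuit has registers $A_{i,r}$ for $0\le i\le h$ and every row $r$. Each line of $A_{0,r}$ is a copy of $g_r$. For $i<h$ we do the following.

— Feed $A_{i,r}$ to a selector. Join the flag of its leaf $z$ by *hidden* wires to all lines of $b$ new registers. The functions of these wires are determined by cell $(r,z)$. If the flag has value $1$ or $2$, the $s$-th register holds the $s$-th pointer of the cell, or is empty if there is no such pointer.

— For each $r$ and $s$, add these registers over all $z$, using one adder per line. Feed the sum to another selector.

— For each $r'$, take leaf $r'$ of each of the latter selectors. Use adders to sum, over all $(r,s)$, the flags and the lines of the second numbers at these leaves. The result is $A_{i+1,r'}$.

Finally, let $Z_r=\sum_iA_{i,r}$. Feed $Z_r$ to each of $q$ *output selectors*, numbered $j=0,\dots,q-1$.

The *level* of a node is the largest number of wires on a path to it from an input. All levels are at most a constant $D$ that depends only on $h$; in particular, $D$ does not depend on $q$. Put

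$$H_v=4\cdot8^{D-\mathrm{level}(v)},\qquad H=4\cdot8^D,\qquad q=4H.$$

### Step 2 (the base graph and its potential)

The *base graph* has the following vertices and edges.

— Each node $v$ gives two vertices $v^+$ and $v^-$. Each wire $uv$ gives four *circuit edges* $u^\alpha v^\beta$, where $\alpha,\beta\in\{+1,-1\}$.

— There is one additional vertex $o$. Each row $r$ has a directed cycle $o,w_0,w_1,\dots,w_{qk},o$, called its *ring*. Here $w_0=g_r^-$ and $w_{qk}=g_r^+$, and the other $w_i$ are new vertices belonging to this row. The edge from $w_{jk+z}$ to $w_{jk+z+1}$ is *ring edge* $(j,z)$.

— Let $v$ be the flag of leaf $z$ of the $j$-th output selector of row $r$. Four edges, called *taps*, go from $v^+$ and $v^-$ to the two ends of ring edge $(j,z)$ of that row. We say that $v$ is *tapped*.

This graph does not depend on the puzzle. Each puzzle determines a potential $p$ on it. Put $p(o)=0$ and

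$$p(v^\alpha)=\mathrm{base}(v^\alpha)+\alpha H_v\nu(v).$$

If $v$ belongs to vertex $J$ of the $j$-th output selector of row $r$, then

$$\mathrm{base}(v^\pm)=-2j-2\,[\,r\text{ is not the root and }z_r<\min J\,].$$

Further, $\mathrm{base}(g_r^+)=-2q$, and all other bases are $0$. On the ring of row $r$ put

$$p(w_i)=\begin{cases}-2H-i/k&\text{if $r$ is the root,}\\ -2\,|\{j:jk+z_r<i\}|&\text{otherwise.}\end{cases}$$

The two definitions agree at $w_0$, and they agree at $w_{qk}$ because $q=4H$.

### Step 3 (the base circulation and the lists)

Each puzzle also determines a flow $x$.

*Taps.* The flow on a tap is a fixed positive multiple of its tension. For a tap leaving $v^\alpha$, the multiplier is $(2\alpha+1)/(\alpha H_v)$ if the tap enters the tail of its ring edge. It is $(2\alpha-1)/(\alpha H_v+2)$ if the tap enters the head. These numbers are positive since $H_v\ge4$.

*Circuit edges.* Let $v$ be a tapped node of row $r$. Its *flag path* starts at $g_r$, visits the flags of $A_{0,r}$ and $Z_r$, and descends to $v$ through flags and their switches.

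When $r$ is the root, the output selectors of $r$ are wild, so the flows on its taps do not depend on the rest of the puzzle. Write the total tap flow out of $v^\alpha$ in this case as $8\alpha+\mu(v^\alpha)$. Route $\mu(v^\alpha)$ units from $g_r^\alpha$ to $v^\alpha$ along the flag path, using the vertices with sign $\alpha$. Do this for all $r$, $v$ and $\alpha$, and let $\mu_e$ be the total amount routed on $e$.

For a circuit edge $e=u^\alpha v^\beta$, write $\nu=\nu(u)$ and $\nu'=\nu(v)$, and put

$$x(e)=\alpha\Lambda_u\nu+\beta\big(\lambda_vf_{uv}(\nu)-\nu'\big)+\mu_e[\nu=2].\tag{1}$$

The positive constants in (1) are chosen in reverse topological order so that

$$\lambda_v=\mathrm{indeg}(v)+\Lambda_v\,\mathrm{outdeg}(v)+2[v\text{ is tapped}],\qquad \Lambda_u>7\lambda_v+7+|\mu_e|\tag{2}$$

for every circuit edge $e=u^\alpha v^\beta$. The degrees count wires. The constants do not depend on the puzzle.

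*Rings.* If $r$ is not the root, its ring edges $(j,z_r)$ carry $2$ and the rest of its ring carries $0$.

If $r$ is the root, the net flow into each $w_i$ from taps and circuit edges depends only on $r$ and $i$. Choose flows on the ring that balance every $w_i$. Then add a constant around the ring so that all of them are positive. Denote the resulting flows by $I_e$.

*Lists.* The *state* of an edge is the pair (flow, tension). We give each edge a *list* of possible states, one of which is its *default*.

— Ring edge $(j,z)$ of row $r$ has default $(0,0)$. Its other state is $(2,2)$ if cell $(r,z)$ is marked, and $(I_e,1/k)$ otherwise.

— The edge $ow_0$ has default $(0,0)$ and other state $(I_e,2H)$. The edge $w_{qk}o$ has default $(0,-2q)$ and other state $(I_e,-2q+2H)$.

— A tap leaving $v^\alpha$ has default $(0,0)$. Its list also contains $(2\alpha+1,\alpha H_v)$ if it enters a tail, and $(2\alpha-1,\alpha H_v+2)$ if it enters a head. Finally, the list contains the state of the tap when its row is the root.

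— A circuit edge $e=u^\alpha v^\beta$ has one state for each $(\nu,\nu')\in\{0,\dots,7\}^2$. The default corresponds to $\nu=\nu'=0$. The flow is given by (1), and the tension is

$$\kappa_e+\alpha H_u\nu-\beta H_v\nu'+2\,[\,\nu\ge6\text{ and $uv$ is a descending wire of an output selector}\,].\tag{3}$$

Here $\kappa_e=-2q$ if $e$ leaves some $g_r^+$, and $\kappa_e=2j$ if $e$ enters the top register of a $j$-th output selector. Otherwise $\kappa_e=0$.

### Step 4 (many puzzles in one network)

Take $N\le k$ independent puzzles, numbered $\tau=1,\dots,N$. Let $\theta>0$ be a small rational number, chosen in Section 4 independently of the puzzles. Puzzle $\tau$ is represented at scale $\theta^{2\tau}$.

Consider a base edge $e=uv$ with default $(0,y^0)$. Translate its lists so that the default becomes $(0,0)$. Each list is a chain (Lemma 4.3), so linear interpolation turns it into the graph of a strictly increasing function. For the list that $e$ has in puzzle $\tau$, let $\varphi_\tau(t)$ be the integral of this function from $0$ to $t$.

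An *event* $\omega$ of $e$ consists of a puzzle $\tau$ and a nonzero point $(\xi,\eta)$ of the corresponding translated list. Put

$$X_\omega=\theta^{2\tau}\xi,\qquad Y_\omega=\theta^{2\tau}\eta,\qquad\gamma_\omega=\theta^{2\tau+1},\qquad L_\omega(t)=\theta^{4\tau}\varphi_\tau(\xi)+Y_\omega(t-X_\omega).$$

There is also a *null* event, with $\tau=N+1$, $X_\omega=Y_\omega=0$, $L_\omega=0$ and $\gamma_\omega=\theta^{2N+3}$. Define two convex functions on $[-1,1]$:

$$\mathrm{flat}_e(t)=\max_\omega L_\omega(t),\qquad \mathrm{kink}_e(t)=\max_\omega\big(L_\omega(t)+\gamma_\omega|t-X_\omega|\big).$$

Let $m_0$ be the number of base edges. Let $\pi_e$ be the probability that $e$ is not in its default state in one random puzzle, and put

$$s_e=\lceil6N\pi_e+\log_2(12m_0)\rceil.$$

Replace $e$ by the following subnetwork, in which $v_0=v$ and $u_0,\dots,u_{s_e},v_1,\dots,v_{s_e}$ are new vertices.

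— There is an edge $uu_0$ whose cost is linear on $[-1,1]$, with slope $2y^0\sum_{\tau=1}^N\theta^{2\tau}$.

— For $i=1,\dots,s_e$ there is a *section* of four edges. The edges $u_{i-1}u_i$ and $v_iv_{i-1}$ have cost $\mathrm{flat}_e$. The edges $u_{i-1}v_i$ and $u_iv_{i-1}$ have cost $\mathrm{kink}_e$.

The resulting network has rational data, and the zero circulation is feasible. Its graph is simple and does not depend on the puzzles.

## 4. Validity

**Lemma 4.1.** All values in the circuit lie in $\{0,\dots,7\}$. The register $Z_r$ is wild if $r$ is the root, and holds $z_r$ otherwise. A node on a flag path of row $r$ has value $2$ if and only if $r$ is the root.

Proof: In a selector with an empty input all values are $0$. With a wild input they are all $2$. If the input holds numbers, the switches have values in $\{0,1,3,4,6,7\}$. In this case the contents are copied along the path to the leaf named by the first number, and all other registers are empty.

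We claim that for $i\ge1$ the register $A_{i,r}$ holds $z_r$ if row $r$ has depth $i$, and is empty otherwise. At stage $0$ the circuit reads every cell of the root row, and only one of these is not blank. At stage $i\ge1$ it reads, by induction, exactly the cells $(r,z_r)$ with $r$ at depth $i$. In both cases it obtains one pointer $(r',z_{r'})$ for each row $r'$ of the next depth, and delivers $z_{r'}$ to $A_{i+1,r'}$. No adder has two nonzero summands. This proves the claim, and the lemma follows. ∎

**Lemma 4.2.** For every puzzle, $x$ is a circulation in the base graph.

Proof: Let $v$ be the tapped node of ring edge $(j,z)$ in a row $r$ that is not the root. The tail of this edge has potential $-2j-2[z_r<z]=\mathrm{base}(v^\pm)$. The edge has tension $2[z=z_r]$, and $\nu(v)=[z=z_r]$.

If $z\ne z_r$, all four taps therefore have state $(0,0)$. If $z=z_r$, the taps leaving $v^\alpha$ have tensions $\alpha H_v$ and $\alpha H_v+2$, and flows $2\alpha+1$ and $2\alpha-1$. Together the four taps bring $2$ units to the tail and $-2$ units to the head, which balances the flow on the ring edge. Including the case of the root row, the tap flow out of $v^\alpha$ is always

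$$4\alpha\nu(v)+\mu(v^\alpha)[\nu(v)=2].$$

By Lemma 4.1, the $\mu$-terms here and in (1) are present exactly on the flag paths of the root row. By their definition they balance at every vertex that does not come from an input node. We ignore them at such vertices.

Let $v$ be a node other than an input. Summing (1) over $\alpha$ and over the wires entering $v$, the flow into $v^\beta$ is

$$2\beta\nu(v)\big(\lambda_v-\mathrm{indeg}(v)\big).$$

For each wire leaving $v$, the second term of (1) cancels between the two edges leaving $v^\beta$. So the flow out of $v^\beta$, including taps, is

$$2\beta\nu(v)\big(\Lambda_v\,\mathrm{outdeg}(v)+2[v\text{ is tapped}]\big).$$

The two quantities are equal by (2).

If $r$ is not the root, the same cancellation shows that the circuit edges carry no net flow out of $g_r^+$ or $g_r^-$. Thus all vertices $w_i$ of that row are balanced. Those of the root row are balanced by the choice of the $I_e$. Finally, $o$ is balanced because all other vertices are. ∎

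**Lemma 4.3.** The list of each base edge is a chain of at most 64 points and contains the state of the edge. It is determined by the contents of at most one fixed cell. Its length and the position of its default do not depend on the puzzle.

Proof: For the edges of the rings, the assertions follow directly from the definitions, since $I_e>0$ and the root row has no mark. For the taps, we computed the states in the previous proof, and they lie on a line of positive slope.

Consider a circuit edge. To verify (3), we compare the bases of its ends. Their difference is $\kappa_e$ except on a descending wire of an output selector. Suppose such a wire leads from $J$ to its child $J'$ with index $c$. Then the difference is

$$2\,[\,r\text{ is not the root and }\min J\le z_r<\min J'\,].$$

The condition says that the register of $J$ holds $z_r$ and that $\delta<c$. This happens exactly when the switch has value at least $6$, so (3) holds.

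Order the 64 states lexicographically by $(\alpha\nu,-\beta\nu')$. For fixed $\nu$, both (1) and (3) strictly increase with $-\beta\nu'$. If $\alpha\nu$ increases, then (1) increases by at least $\Lambda_u-7\lambda_v-7-|\mu_e|>0$. At the same time (3) increases by at least $H_u-7H_v-2$, which is positive because $H_u\ge8H_v$ and $H_v\ge4$.

So the list is a chain whose order does not depend on $f_{uv}$. The list depends on the puzzle only if the wire is hidden, and then it depends on one cell. ∎

The next lemma says that the different scales do not interfere.

**Lemma 4.4.** If $\theta$ is sufficiently small, then for any two distinct events $\omega,\omega'$ of a base edge,

$$|t-X_\omega|\le\gamma_\omega\quad\Longrightarrow\quad L_\omega(t)>L_{\omega'}(t)+\gamma_{\omega'}|t-X_{\omega'}|.$$

Proof: Let $\tau$ be the smaller of the two puzzle numbers. Represent an event of puzzle $\tau$ by its point in the translated list, and an event with a larger number by $(0,0)$. Then $\omega$ and $\omega'$ are represented by distinct points $(\xi,\eta)$ and $(\xi',\eta')$ of one list. The left side of the asserted inequality minus the right side is

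$$\theta^{4\tau}\big(\varphi_\tau(\xi)-\varphi_\tau(\xi')-\eta'(\xi-\xi')+E\big),$$

where $|E|\le C\theta$ for a number $C$ that depends only on the lists. The function $\varphi_\tau$ is strictly convex and has derivative $\eta'$ at $\xi'$, so the expression before $E$ is positive. Only finitely many lists can occur, so one $\theta$ works for all edges and puzzles. ∎

We decrease $\theta$ further, if necessary, to obtain two more properties.

(a) If $\omega$ has a smaller puzzle number than $\omega'$, then $|X_\omega|>|X_{\omega'}|$.

(b) If $C$ is the largest absolute value of a coordinate in any translated list that can occur, then $2C\sum_{\tau'>\tau}\theta^{2\tau'}<\theta^{2\tau+1}<1$ for all $\tau\ge0$.

**Corollary 4.5.** The numbers of pieces of the cost functions do not depend on the puzzles and are at most $128N$. Every probe can be answered by reading at most three cells.

Proof: By Lemma 4.4, $\mathrm{flat}_e$ has exactly one piece per event and $\mathrm{kink}_e$ has exactly two. There are at most $63N+1$ events. The pieces appear in the order of the numbers $X_\omega$. By (a) and Lemma 4.3, the index of a piece determines its puzzle number and its position in the list, without any cell being read.

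The line containing a piece is determined by one list, hence by one cell of one puzzle. The endpoints of the piece, and the cost values there, are determined by this line and the two neighboring lines. ∎

Call the $N$ puzzles *admissible* if each base edge $e$ is out of its default state in at most $s_e$ of them. By Lemma 2.3 and the union bound, they are admissible with probability at least $11/12$.

**Theorem 4.6.** *If the puzzles are admissible, then the roots of all of them can be obtained from any optimal circulation without reading a cell.*

Proof: We exhibit a solution. Let $x_\tau$ and $p_\tau$ be the circulation and potential of puzzle $\tau$. Give the vertices of the base graph the potential $p=2\sum_\tau\theta^{2\tau}p_\tau$.

Fix a base edge $e=uv$. Each puzzle in which $e$ is out of its default state gives an event. List these events by increasing puzzle number, and append null events to obtain $\omega_1,\dots,\omega_{s_e}$. Write $X_i,Y_i,\gamma_i$ for their parameters, and put

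$$\bar X_i=2\sum_{l>i}X_l,\qquad\bar Y_i=2\sum_{l>i}Y_l.$$

By (b), we have $|\bar X_i|<\gamma_i$ and $|\bar Y_i|<\gamma_i$ for $i\ge1$.

Send $\bar X_0$ along $uu_0$. In section $i$, send $X_i+\bar X_i$ along each flat edge and $X_i$ along each kink edge. Section $i$ then takes $2X_i+\bar X_i=\bar X_{i-1}$ from $u_{i-1}$ and brings the same amount to $v_{i-1}$. It also leaves $\bar X_i$ at $u_i$ and takes $\bar X_i$ from $v_i$. Since $\bar X_{s_e}=0$, all new vertices are balanced.

The net flow from $u$ to $v$ is $\bar X_0=2\sum_\tau\theta^{2\tau}x_\tau(e)$. Hence by Lemma 4.2 we have a circulation. By (b) its values lie strictly between $-1$ and $1$.

Choose $p(u_0)$ so that the tension of $uu_0$ equals its slope. Then $p(u_0)-p(v_0)=\bar Y_0$. Put

$$p(u_i)=p(u_{i-1})-Y_i,\qquad p(v_i)=p(v_{i-1})+Y_i.$$

By induction, $p(u_i)-p(v_i)=\bar Y_i$. So the flat edges of section $i$ have tension $Y_i$, and its kink edges have tension $Y_i+\bar Y_i$.

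By Lemma 4.4, $\mathrm{flat}_e$ has derivative $Y_i$ at $X_i+\bar X_i$. The subgradients of $\mathrm{kink}_e$ at $X_i$ form the interval $[Y_i-\gamma_i,Y_i+\gamma_i]$. Thus we have a solution. Moreover, $Y_i+\bar Y_i$ lies in the interior of this interval. By Lemma 2.1, every optimal circulation has value $X_i$ on the kink edges of section $i$.

Now take $e$ to be the edge $ow_0$ of row $r$. It is out of its default state exactly when $r$ is the root. Therefore $r$ is the root of puzzle $\tau$ if and only if some kink edge replacing $e$ carries the known amount $\theta^{2\tau}I_e$. ∎

## 5. Running time

We first prove the lower bound.

**Lemma 5.1.** The network has $O(k^2b^3\log k)$ edges.

Proof: A selector has $O(k/b)$ inner vertices with $O(b^3)$ wires each, so it has $O(kb^2)$ wires. There are $O(kb)$ selectors. The hidden wires and the adders have $O(k^2b^2)$ wires in total, and there are $O(k^2)$ taps and edges of rings. Hence $m_0=O(k^2b^3)$.

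Next we count the busy wires in one puzzle.

— There are $O(1)$ wild selectors, each with $O(kb^2)$ busy wires.

— There are $O(k)$ selectors whose input holds numbers. Each has $O(b^3)$ busy wires, along one path of its tree.

— The circuit reads at most $2k$ cells, and each accounts for $O(b^2)$ busy hidden wires.

— There are $O(kb)$ adders with a nonzero summand, each with $O(b)$ busy wires.

— The remaining wires, which copy and add registers, contribute $O(kb)$.

A circuit edge is in its default state unless its wire is busy. Among the taps and the edges of rings, $O(k)$ are out of their default states in the root row, and $O(1)$ in each other row. Thus $\sum_e\pi_e=O(kb^3)$. Since $N\le k$, the number of edges is

$$\sum_e(4s_e+1)=O(Nkb^3+m_0\log m_0)=O(k^2b^3\log k).\qquad∎$$

The following lemma adapts the subtree counting argument of [ABB].

**Lemma 5.2.** An algorithm that reads $t$ cells of a random puzzle in expectation names the root with probability at most $8(h+1)t/k^2+2/k$.

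Proof: We give the algorithm extra information. An unrevealed row $r$ is *opened* as soon as the algorithm reads $(r,z_r)$ or has read at least $k/2$ of its cells. At that moment we *reveal* $r$ and all its descendants, with their places in the tree and their cells.

Conditioned on the history, the unrevealed rows are assigned uniformly to the unrevealed vertices of the tree. Independently of this, $z_r$ is uniform among the unread cells of each unrevealed row $r$.

A read in an unrevealed row finds $z_r$ with probability at most $2/k$. So the expected number of openings of the first kind is at most $2t/k$. The same bound holds for the second kind, since each such opening uses at least $k/2$ reads.

An opened row occupies a uniformly random unrevealed vertex. Every vertex has at most $h+1$ ancestors, counting itself. Hence an opening reveals at most $h+1$ new rows in expectation. The expected total number of revealed rows is therefore at most $4(h+1)t/k$. By Markov's inequality, this number reaches $k/2$ with probability at most $8(h+1)t/k^2$.

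If fewer than $k/2$ rows are revealed, the root is not among them, since revealing the root reveals every row. The root is then uniform among more than $k/2$ rows, and is named with probability at most $2/k$. ∎

**Theorem 5.3.** *Fix $\varepsilon>0$, and let $K\ge128$. Suppose a randomized algorithm finds an optimal circulation with probability at least $2/3$ in every feasible instance with rational data, at most $m$ edges, and at most $K$ pieces per edge. Then on some such instance its expected number of probes is*

$$\Omega\big(m^{1-\varepsilon}\min(K,\sqrt m)\big).$$

Proof: Choose $h\ge3/\varepsilon$. By Lemma 5.1 the network has $O(k^{2+4/h})$ edges. For large $m$ we can therefore choose $b$ so that it has at most $m$ edges and $k=\Omega(m^{1/2-1/h})$. Put $N=\min(k,\lfloor K/128\rfloor)$. By Corollary 4.5, each cost function has at most $K$ pieces.

Run the algorithm on the network made from $N$ random puzzles, and let $T$ be its expected number of probes. By Corollary 4.5 we can simulate it by reading at most $3T$ cells in expectation. By Theorem 4.6 we then name all roots with probability at least $2/3-1/12>1/2$.

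For some $\tau$, the expected number of reads in puzzle $\tau$ is at most $3T/N$. Regard the other puzzles as random choices made by the algorithm. Lemma 5.2 gives

$$\frac12\le\frac{24(h+1)T}{Nk^2}+\frac2k.$$

Hence $T=\Omega(Nk^2)=\Omega(m^{1-3/h}\min(K,\sqrt m))$. ∎

We now show that no family of instances can force a larger exponent than $3/2$.

Consider any instance, and probe the first and last piece of every edge. This decides feasibility, so assume that the instance is feasible. Suppose that at some later time pieces $i$ and $j\ge i+2$ of an edge have been probed, and no piece between them has. We call

$$[a_i,a_{j-1}]\times[d_i,d_j]$$

a *box* of that edge. Boxes have positive area, and the boxes of one edge are disjoint. The staircase is *known* outside the boxes, and at the lower left and upper right corner of each box.

A *candidate* is a solution of some instance whose breakpoints and slopes agree with the probes so far. It *occupies* a box of $e$ if its point $(x(e),y(e))$ lies in that box. A candidate all of whose points are known is a solution of the actual instance.

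**Lemma 5.4.** Suppose that no candidate has all its points known. Then for every probability distribution on a finite set of candidates, some box is occupied with probability at least $1/(25\sqrt m)$.

Proof: A candidate that does not occupy the box above is either *before* it, with $x(e)<a_i$ and $y(e)\le d_i$, or *after* it, with $x(e)>a_{j-1}$ and $y(e)\ge d_j$. Two candidates *share* a box if both occupy it. They *straddle* it if one is before it and the other is after it.

For candidates $A=(x,y)$ and $B=(x',y')$, Lemma 2.2 gives

$$\sum_e(x(e)-x'(e))(y(e)-y'(e))=0.$$

If they share a box of $e$, the term of $e$ is at least minus the area of that box. Otherwise their points are comparable in both coordinates, and the term is at least the total area of the boxes of $e$ that they straddle. Therefore

$$\text{total area of straddled boxes}\ \le\ \text{total area of shared boxes}.\tag{4}$$

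Moreover, $A$ and $B$ share at least one box. Indeed, $A$ has a point that is not known. This point lies in a box and satisfies $d_i<y(e)<d_j$, because the slopes strictly increase. If no box were shared, the term of this edge would be positive and all other terms would be nonnegative, which is impossible.

Let $\rho$ be the largest probability with which a box is occupied. We may assume $\rho\le1/4$. Draw $A$ and $B$ independently. Order all boxes by decreasing area. Let $U$ be the shortest initial segment of this order such that $A$ and $B$ share a box of $U$ with probability at least $1/8$. This probability is at most $1/8+\rho^2\le3/16$.

A candidate occupies at most $m$ boxes, so the expected number of shared boxes is at most $m\rho$. By Markov's inequality, with probability at least $3/4$ the two candidates share no box of $U$ and share at most $16m\rho$ boxes altogether. In that case every box of $U$ is at least as large as every shared box. By (4), they straddle at most $16m\rho$ boxes of $U$.

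Call $B$ *near* $A$ if they straddle at most $16m\rho$ boxes of $U$. By averaging, we can fix $A$ so that a random $B$ is near $A$ with probability at least $3/4$.

Call a box of $U$ *adjacent* if no other box of $U$ on its edge lies strictly between it and the point of $A$. There are at most $3m$ adjacent boxes, so $B$ occupies at most $3m\rho$ of them in expectation. If $B$ occupies a nonadjacent box of $U$, then $A$ and $B$ straddle a box of $U$ on the same edge. Hence

$$\mathbb E\big([B\text{ is near }A]\cdot|\{\text{boxes of $U$ occupied by }B\}|\big)\le19m\rho.$$

Finally, draw $B$ and $B'$ independently. With probability at most $1/16$, neither is near $A$. By the last inequality, the probability that $B$ is near $A$ and shares a box of $U$ with $B'$ is at most $19m\rho^2$. The same holds with $B$ and $B'$ exchanged. By the choice of $U$,

$$\frac18\le\frac1{16}+38m\rho^2.$$

So $\rho^2\ge1/(608m)$, and the lemma follows. ∎

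**Theorem 5.5.** *For $K\ge2$ and arbitrary real data, a deterministic algorithm with unrestricted computation finds an optimal circulation, or detects infeasibility, with $O(m^{3/2}\log K)$ probes.*

Proof: A staircase is partitioned into at most $4K+1$ corners, open segments and open rays. The *type* of a candidate records, for each edge, the index of the part that contains its point. There are at most $(4K+1)^m$ types, and the type determines which boxes are occupied. A type is *alive* if some candidate has it. Initially every type has weight $1$.

If some candidate has all its points known, output its circulation, which is optimal by Lemma 2.1. Otherwise perform the following round.

— Choose one candidate of each live type, with probability proportional to its weight. Find a box as in Lemma 5.4.

— Probe the middle one of the unprobed pieces of this box.

— Halve the weight of every type that occupied the box.

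Each round multiplies the total live weight by at most $1-1/(50\sqrt m)$.

Fix a solution of the actual instance. Its type is always alive. Whenever a box that it occupies is split, the number of unprobed pieces in its box on that edge is at least halved. This happens at most $\log_2(2K)$ times per edge, so its weight is always at least $(2K)^{-m}$. The number of rounds is therefore at most

$$50\,m^{3/2}\ln\big(2K(4K+1)\big).\qquad∎$$

## 6. Appendix

We give the algorithm for small integer data. It applies iterative refinement, in the manner of [AKPS], to samples of the cost functions at geometrically spaced points. We use the theorem of [CKL] that an ordinary min-cost flow problem with $m$ edges and polynomially bounded integer data can be solved exactly, with high probability, in time $m^{1+o(1)}$.

**Theorem 6.1.** *Suppose all breakpoints and slopes are integers of absolute value at most $M$, where $M\ge2$. Then an optimal circulation can be found with $O(m\log^2M\log(mM))$ probes. If $M=m^{O(1)}$, it can be found with high probability in time $m^{1+o(1)}$.*

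Proof: Write $c(x)=\sum_ec_e(x(e))$. Read the first and last pieces, and find an integral feasible circulation $x$ by a maximum flow computation. Then repeat the following iteration.

Put $g_e(t)=c_e(x(e)+t)-c_e(x(e))$. Evaluate $g_e$ at $0$ and at those of the points $\pm1,\pm2,\pm4,\dots$ that lie in its domain. Each evaluation is a binary search with $O(\log M)$ probes, since $K_e\le2M$. Let $\hat g_e\ge g_e$ be the linear interpolation of these values. Find an integral circulation $\Delta$ that minimizes $\sum_e\hat g_e(\Delta(e))$, and replace $x$ by $x+\Delta$.

This is an ordinary min-cost flow problem with $O(m\log M)$ edges and integer capacities. Its costs become integers after multiplication by a power of two that is at most $2M$.

Let $x^*$ be an integral optimal circulation, and suppose $t=x^*(e)-x(e)\ne0$. Let $s$ be the sample point between $0$ and $t$ that is closest to $t$. Then $t/2$ lies between $0$ and $s$, and convexity gives

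$$\hat g_e(t/2)\le\frac{t}{2s}\,g_e(s)\le\frac12\,g_e(t).$$

Comparing $\Delta$ with the circulation $(x^*-x)/2$, we see that the iteration at least halves $c(x)-c(x^*)$. This difference is an integer, initially at most $2mM^2$. So $O(\log(mM))$ iterations suffice. ∎

## Conclusion

For networks with sorted parallel edges, independence from the size of the numbers has a polynomial price. When $\sqrt m\le K\le m^{O(1)}$, the number of probes needed is $m^{1+o(1)}$ for polynomially bounded integer data and $m^{3/2\pm o(1)}$ for arbitrary data. Thus the agreement between weakly and strongly polynomial bounds found in [GT] and [O] cannot be extended to the best algorithms in this setting.

We do not know whether $O(m^{3/2}\log K)$ probes can be achieved in polynomial time, or whether the lower bound holds when $m=\Theta(n^2)$.
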